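# A Short Proof of the Rank Test for Exactness in Dual LMI Analysis of Uncertain LTI Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper concerns the question of whether a matrix depending on bounded real parameters can have a purely imaginary eigenvalue. Ebihara, Onishi, and Hagiwara showed that a solution of a dual linear matrix inequality (LMI) yields such parameters whenever it satisfies a rank condition. We give a short, self-contained proof of their main theorem, which treats one affine parameter and a multiplier of any odd degree. The rank condition forces the residuals of the equality constraints to obey a linear recurrence, and the dual LMI says that the initial values of this recurrence are zero. This observation replaces the factorization lemmas and the simultaneous diagonalization in the original proof. The same recurrence handles rational dependence and, for first-degree multipliers, several parameters. In the rational cases it needs a weaker rank condition, for which the converse assertion also holds at ill-posed parameters, where the original condition can fail.

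*Index Terms*—Block-Hankel matrices, dual linear matrix inequalities (LMIs), exactness verification, linear recurrences, robust performance analysis.

## I. INTRODUCTION

Robust stability and performance of linear time-invariant (LTI) systems with real parametric uncertainties are hard to decide exactly. They are usually assessed through sufficient conditions in the form of linear matrix inequalities (LMIs), derived from scalings [9], [10] or sum-of-squares relaxations [12]. When such an LMI is infeasible, one still has to find out whether the system or the relaxation is at fault.

Scherer [11] proposed to settle this by inspecting a solution of the dual LMI. Ebihara, Onishi, and Hagiwara [3] developed the idea for parameter-dependent multipliers, where the dual variable is a block moment matrix. Their main result, Theorem 1 of [3], states that if two ranks agree, then every eigenvalue of an explicit symmetric matrix $\Omega$ is a worst-case parameter. The test resembles solution extraction in polynomial optimization [5], and a related test for polynomially parameter-dependent $H_\infty$ analysis appears in [8].

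The only proof of this theorem known to us is the original one. It constructs $\Omega$ from a lemma of [6], and two skew-symmetric matrices from a second factorization lemma. It then shows that one of these commutes with $\Omega$ and diagonalizes the pair simultaneously. The present paper offers the following.

*1) A Proof by Recurrence:* We prove all three assertions of the theorem without these constructions. One identity shows that the finitely many equality constraints of the dual LMI imply all their higher-degree analogues. These say that each eigenvalue of $\Omega$ comes with a solution of its own Lyapunov equation. The only outside result needed is the spectral theorem for a real symmetric matrix.

*2) One Argument for All the Rank Tests:* The identity does not involve the way in which the system depends on the parameters. Hence it also proves the tests of [3] for rational dependence and for several parameters. For rational dependence, it leads to a weaker rank condition and to a correction of the converse assertions in [3].

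Our notation is as follows. Matrices are real, $\mathbf S_n$ is the set of symmetric $n\times n$ matrices, and $\mathrm{He}\{A\}:=A+A^T$. The spectrum of $A$ is $\lambda(A)$. The Moore–Penrose inverse of $F$ is $F^\dagger$, so that $F^\dagger F=I$ if $F$ has full column rank. An *eigenprojector* of $\Omega\in\mathbf S_m$ is the orthogonal projector onto one of its eigenspaces. By Lagrange interpolation, it is a polynomial in $\Omega$.

## II. PROBLEM FORMULATION AND FUNDAMENTAL RESULTS

### A. Problem Formulation

Let $\delta>0$ and $\Theta_\delta:=[-\delta,\delta]$, and let $M(\theta)$ be an $n\times n$ matrix depending on $\theta\in\mathbf R^L$. We call $\theta\in\Theta_\delta^L$ a *worst-case parameter* if $M(\theta)$ has an eigenvalue on $j\mathbf R$.

*Problem:* Decide whether a worst-case parameter exists, and if so, find one.

This covers robust stability and, through Hamiltonian matrices, robust $H_\infty$ performance [3].

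### B. Fundamental Results

Let $L=1$ and $M(\theta)=M_0+\theta M_1$. The dual LMI of [3] for a multiplier of odd degree $N=2d-1$ is as follows.

*Dual LMI Problem:* Find $\mathcal H_0,\dots,\mathcal H_{2d}\in\mathbf S_n$ such that

$$
\mathcal H:=[\mathcal H_{a+b}]_{a,b=0}^{d}\succeq0,\qquad \mathcal H\ne0,\qquad \delta^2\overline{\mathcal H}-\underline{\mathcal H}\succeq0, \tag{1}
$$

$$
\mathrm{He}\{M_0\mathcal H_k+M_1\mathcal H_{k+1}\}=0\quad(k=0,\dots,2d-1), \tag{2}
$$

where $\overline{\mathcal H}:=[\mathcal H_{a+b}]_{a,b=0}^{d-1}$ and $\underline{\mathcal H}:=[\mathcal H_{a+b}]_{a,b=1}^{d}$.

Given a solution, write $\mathcal H=HH^T$, where $H$ has $m:=\operatorname{rank}\mathcal H$ columns and block rows $H_0,\dots,H_d$. Deleting the last block row of $H$ gives $\overline H$, and deleting the first gives $\underline H$. Thus $\overline{\mathcal H}=\overline H\,\overline H^T$ and $\underline{\mathcal H}=\underline H\,\underline H^T$.

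**Theorem 1** ([3, Theorem 1]):

i) If (1), (2) is infeasible, there is no worst-case parameter.

ii) Suppose a solution of (1), (2) satisfies

$$
\operatorname{rank}\overline{\mathcal H}=\operatorname{rank}\mathcal H. \tag{3}
$$

Then $\Omega:=\overline H^\dagger\underline H$ is symmetric, $\lambda(\Omega)\subset\Theta_\delta$, and every eigenvalue of $\Omega$ is a worst-case parameter.

iii) If a worst-case parameter exists, then (1), (2) has a solution satisfying (3).

We use the following standard criterion, which is also recalled in [3, Section II-D]. A proof is included in the Appendix.

**Lemma 1:** A square matrix $A$ has an eigenvalue on $j\mathbf R$ if and only if $\mathrm{He}\{AX\}=0$ for some nonzero $X\succeq0$.

The next lemma is the core of the paper.

**Lemma 2:** Let $\Omega\in\mathbf S_m$ and $Y,K\in\mathbf R^{n\times m}$, and put $R_k:=\mathrm{He}\{K\Omega^kY^T\}$. Suppose that, for some $d\ge1$, the rows of $Y\Omega^d$ lie in the span of the rows of $Y,Y\Omega,\dots,Y\Omega^{d-1}$. If $R_0=\dots=R_{2d-1}=0$, then $R_k=0$ for all $k\ge0$. Consequently, $\mathrm{He}\{K\Pi Y^T\}=0$ for every eigenprojector $\Pi$ of $\Omega$.

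*Proof:* By hypothesis, $\sum_{b=0}^dD_bY\Omega^b=0$ for some $n\times n$ matrices $D_b$ with $D_d=I$. Hence, for every $k\ge0$,

$$
\sum_{a,b=0}^dD_aR_{k+a+b}D_b^T
=\mathrm{He}\Big\{\Big(\sum_{a=0}^dD_aK\Omega^a\Big)\Omega^k\Big(\sum_{b=0}^dD_bY\Omega^b\Big)^T\Big\}=0. \tag{4}
$$

The left side is $R_{k+2d}$ plus terms of lower index, so all $R_k$ vanish by induction. The last claim follows because $\Pi$ is a polynomial in $\Omega$. ∎

*Proof of Theorem 1:* For iii), let $\theta$ be a worst-case parameter. Take $X$ from Lemma 1 for $M(\theta)$ and put $\mathcal H_k:=\theta^kX$, as in [3]. Then (2) holds, $\underline{\mathcal H}=\theta^2\overline{\mathcal H}$, and both $\mathcal H$ and $\overline{\mathcal H}$ are positive semidefinite with the same rank as $X$. This proves iii), and hence i). We prove ii) in two steps.

*Step 1 (using only (1) and (3)).* By (3), $\overline H$ has full column rank. The Hankel structure gives $\underline H\,\overline H^T=\overline H\,\underline H^T$. Multiplying on the right by $(\overline H^\dagger)^T$ gives $\underline H=\overline H\Omega^T$, and then multiplying on the left by $\overline H^\dagger$ gives $\Omega=\Omega^T$. Thus

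$$
\underline H=\overline H\Omega,\qquad 
\delta^2I-\Omega^2=\overline H^\dagger(\delta^2\overline{\mathcal H}-\underline{\mathcal H})(\overline H^\dagger)^T\succeq0. \tag{5}
$$

So $\lambda(\Omega)\subset\Theta_\delta$, and reading the first equality by block rows yields

$$
H_a=H_0\Omega^a,\qquad \mathcal H_k=H_0\Omega^kH_0^T. \tag{6}
$$

Let $\theta\in\lambda(\Omega)$ have eigenprojector $\Pi$. The nonzero matrix $\overline H\Pi$ has block rows $\theta^aH_0\Pi$, so $H_0\Pi\ne0$.

*Step 2.* Put $Y:=H_0$ and $K:=M_0H_0+M_1H_0\Omega$. By (6), the equalities (2) read $R_0=\dots=R_{2d-1}=0$. The rows of $\overline H$ span all of $\mathbf R^{1\times m}$, so Lemma 2 applies. Since $K\Pi=M(\theta)H_0\Pi$, it gives

$$
\mathrm{He}\{M(\theta)X_\theta\}=0,\qquad X_\theta:=(H_0\Pi)(H_0\Pi)^T\ne0 .
$$

By Lemma 1, $\theta$ is a worst-case parameter. ∎

The comparison between multipliers of different degrees is another consequence of Lemma 2. Its proof is in the Appendix.

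**Corollary 1** ([3, Theorem 2]): Let $\mathcal H_k=H_0\Omega^kH_0^T$ for all $k\ge0$, with $\Omega$ symmetric of any size. If (1), (2) hold for some $d$, they hold for every smaller $d\ge 1$. If (1)–(3) hold for some $d$, they hold for every larger $d$.

### C. Connections to the Original Proof and to Moment Theory

In [3], the matrix $\Omega$ comes from a factorization lemma that is valid without any rank assumption and rests on [6, Lemma 5]. Step 1 shows that, under (3), a left inverse suffices. This is the familiar shift computation of realization theory and of solution extraction [5].

The main change is in Step 2. The original proof stacks (2) into two block equations and solves each for a skew-symmetric matrix. It compares the two to obtain a commutation relation, and then passes to common complex eigenvectors. Identity (4) replaces all of this, and the imaginary axis enters only through Lemma 1. The identity also explains why odd degrees are natural: the recurrence has order $2d$, and a multiplier of degree $N$ supplies $N+1$ initial values.

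That a rank equality such as (3) produces a recurrence for the *moments* $\mathcal H_k$ is due to Curto and Fialkow [2] in the scalar case; see [1], [4], [7], [13] for matrix moments. The doubling from $d$ to $2d$ is the same as in Gaussian quadrature. Moment theory gives the decomposition $\mathcal H_k=\sum_\theta\theta^kX_\theta$, but this alone does not prove ii). Indeed, (2) only says that

$$
\sum_{\theta\in\lambda(\Omega)}\theta^k\,\mathrm{He}\{M(\theta)X_\theta\}=0\quad(k=0,\dots,2d-1).
$$

There can be more than $2d$ points $\theta$, so a Vandermonde argument does not separate the terms. What Lemma 2 adds is that the relation among the moments, applied on both sides, gives a recurrence for these *residuals*.

## III. RATIONAL DEPENDENCE ON A SINGLE PARAMETER

Let $M(\theta)=M_{11}+M_{12}(I_l-\theta M_{22})^{-1}\theta M_{21}$. A point $\theta\in\Theta_\delta$ is now also called a worst-case parameter if it is *ill-posed*, that is, if $I_l-\theta M_{22}$ is singular. Put

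$$
U:=[\,M_{11}\ \ {-M_{12}}\,],\qquad V:=[\,I_n\ \ 0_{n,l}\,],\qquad \mathcal W:=[\,0_{l,n}\ \ I_l\ \ M_{21}\ \ {-M_{22}}\,].
$$

The dual LMI of [3] consists of (1), with blocks in $\mathbf S_{n+l}$, and

$$
\mathrm{He}\{U\mathcal H_kV^T\}=0\quad(k=0,\dots,2d-1),\qquad 
\mathcal W\begin{bmatrix}\mathcal H_0&\mathcal H_1\\ \mathcal H_1&\mathcal H_2\end{bmatrix}\mathcal W^T=0. \tag{7}
$$

Let $\mathcal X$ and $\overline{\mathcal X}$ be obtained from $\mathcal H$ and $\overline{\mathcal H}$ by replacing each block $\mathcal H_k$ with $V\mathcal H_kV^T$. The rank condition of [3] is

$$
\operatorname{rank}\overline{\mathcal X}=\operatorname{rank}\mathcal H. \tag{8}
$$

**Theorem 2:**

i) If (1), (7) is infeasible, there is no worst-case parameter.

ii) Let a solution of (1), (7) satisfy (3), and put $\Omega:=\overline H^\dagger\underline H$. Assume one of the following:

- a) $\operatorname{rank}\overline{\mathcal X}=\operatorname{rank}\mathcal X$;
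- b) $UH_0=VH_0\Gamma$ for a skew-symmetric $\Gamma$ commuting with $\Omega$.

Then $\Omega$ is symmetric, $\lambda(\Omega)\subset\Theta_\delta$, and every eigenvalue of $\Omega$ is a worst-case parameter. Moreover, (8) implies both (3) and a), and under (8) we have $\Omega=(\mathcal V\overline H)^\dagger\mathcal V\underline H$ with $\mathcal V:=I_d\otimes V$.

iii) If a worst-case parameter exists, then (1), (7) has a solution satisfying (3) and a). If that parameter is not ill-posed, the solution can be chosen to satisfy (8).

The proof is in the Appendix. Case a) contains Theorem 3 ii) of [3]. Case b) is Theorem 4 of [3], with the sign of $M_{12}$ as in equation (44) there.

*Remark 1:* Theorem 3 iii) of [3] asserts (8) without excluding ill-posed parameters. The exclusion is necessary. Take $n=l=\delta=1$, $M_{11}=M_{12}=-1$, and $M_{21}=M_{22}=1$, so that $M(\theta)=-1/(1-\theta)$. The only worst-case parameter is the ill-posed point $\theta=1$. If a solution satisfied (8), then ii) would give $\Omega=I$ and hence $\mathcal H_k=\mathcal H_0$ for all $k$. The last equality in (7) would then read $V\mathcal H_0V^T=0$. So $\overline{\mathcal X}=0$, which contradicts (8). The weaker pair of conditions (3) and a) has no such exception.

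## IV. MULTIPLE UNCERTAIN PARAMETERS

### A. Affine Dependence

Let $M(\theta)=M_0+\sum_{i=1}^L\theta_iM_i$. For a first-degree multiplier, the dual LMI of [3] asks for blocks $\mathcal H_{ab}=\mathcal H_{ba}\in\mathbf S_n$ such that

$$
\mathcal H:=[\mathcal H_{ab}]_{a,b=0}^L\succeq0,\qquad\mathcal H\ne0,\qquad\delta^2\mathcal H_{00}-\mathcal H_{ii}\succeq0\quad(i=1,\dots,L), \tag{9}
$$

$$
\mathrm{He}\Big\{\sum_{a=0}^LM_a\mathcal H_{ab}\Big\}=0\quad(b=0,\dots,L). \tag{10}
$$

Again write $\mathcal H=HH^T$, where $H$ has $m:=\operatorname{rank}\mathcal H$ columns and block rows $H_0,\dots,H_L$. A *joint eigenvalue* of $\Omega_1,\dots,\Omega_L$ is a vector $\theta$ such that $\Omega_iu=\theta_iu$ for all $i$ and some $u\ne0$.

**Theorem 3** ([3, Theorem 5]):

i) If (9), (10) is infeasible, there is no worst-case parameter.

ii) Suppose a solution of (9), (10) satisfies

$$
\operatorname{rank}\mathcal H_{00}=\operatorname{rank}\mathcal H. \tag{11}
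$$

Then the matrices $\Omega_i:=H_0^\dagger H_i$ are symmetric, have spectra in $\Theta_\delta$, and have a common basis of eigenvectors. Every joint eigenvalue is a worst-case parameter.

iii) If a worst-case parameter exists, then (9), (10) has a solution satisfying (11).

*Proof:* For iii) and i), take $\mathcal H_{ab}:=\theta_a\theta_bX$, with $\theta_0:=1$ and $X$ from Lemma 1. We turn to ii).

*Step 1 (using only (9) and (11)).* The matrix $H_0$ has full column rank, and $H_iH_0^T=H_0H_i^T$. The computation leading to (5) therefore shows that $\Omega_i$ is symmetric, $H_i=H_0\Omega_i$, and $\lambda(\Omega_i)\subset\Theta_\delta$. Also,

$$
\Omega_i\Omega_k=H_0^\dagger\mathcal H_{ik}(H_0^\dagger)^T=\Omega_k\Omega_i .
$$

Hence each $\Omega_i$ preserves the eigenspaces of the others, and $\mathbf R^m$ is an orthogonal sum of joint eigenspaces.

Choose $c\in\mathbf R^L$ such that $c^T\theta$ takes distinct values at the finitely many joint eigenvalues, and put $\Omega:=\sum_ic_i\Omega_i$. The eigenspaces of $\Omega$ are then the joint eigenspaces. Thus each joint eigenvalue $\theta$ has an eigenprojector $\Pi$ of $\Omega$ with $\Omega_i\Pi=\theta_i\Pi$ for all $i$, and $H_0\Pi\neq0$.

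*Step 2.* Put $Y:=H_0$ and $K:=\sum_aM_aH_a$. Then (10) says $\mathrm{He}\{KY^T\}=0$ and $\mathrm{He}\{K\Omega_iY^T\}=0$ for all $i$, so $R_0=R_1=0$. Apply Lemma 2 with $d=1$. Since $K\Pi=M(\theta)H_0\Pi$, Lemma 1 finishes the proof as before. ∎

### B. Rational Dependence

Let $\Delta(\theta)=\sum_{i=1}^L\theta_iE_i$ with given $l\times l$ matrices $E_i$, and let

$$
M(\theta)=M_{11}+M_{12}(I_l-\Delta(\theta)M_{22})^{-1}\Delta(\theta)M_{21}.
$$

Points of $\Theta_\delta^L$ where $I_l-\Delta(\theta)M_{22}$ is singular are ill-posed and count as worst-case parameters. With $U$ and $V$ as in Section III, the dual LMI of [3] consists of (9), with blocks in $\mathbf S_{n+l}$, and

$$
\begin{gathered}
\mathrm{He}\{U\mathcal H_{0b}V^T\}=0\quad(b=0,\dots,L),\qquad\mathcal W\mathcal H\mathcal W^T=0,\\
\mathcal W:=[\,0_{l,n}\ \ I_l\ \ E_1M_{21}\ \ {-E_1M_{22}}\ \cdots\ E_LM_{21}\ \ {-E_LM_{22}}\,].
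\end{gathered} \tag{12}
$$

Put $\mathcal X_{ab}:=V\mathcal H_{ab}V^T$ and $\mathcal X:=[\mathcal X_{ab}]_{a,b=0}^L$. The rank condition of [3] is

$$
\operatorname{rank}\mathcal X_{00}=\operatorname{rank}\mathcal H. \tag{13}
$$

**Theorem 4:**

i) If (9), (12) is infeasible, there is no worst-case parameter.

ii) Let a solution of (9), (12) satisfy (11), and put $\Omega_i:=H_0^\dagger H_i$. Assume one of the following:

- a) $\operatorname{rank}\mathcal X_{00}=\operatorname{rank}\mathcal X$;
- b) $UH_0=VH_0\Gamma$ for a skew-symmetric $\Gamma$ commuting with every $\Omega_i$.

Then the conclusions of Theorem 3 ii) hold. Moreover, (13) implies both (11) and a), and under (13) we have $\Omega_i=(VH_0)^\dagger VH_i$.

iii) If a worst-case parameter exists, then (9), (12) has a solution satisfying (11) and a). If that parameter is not ill-posed, the solution can be chosen to satisfy (13).

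The proof is in the Appendix. This theorem covers Theorems 6 and 7 of [3], with the same sign convention as before and with Theorem 6 iii) corrected. Remark 1, with $L=d=1$, shows that this correction is necessary too.

## V. CONCLUSION

We proved the exactness theorem of [3] by showing that the residuals of the dual equality constraints satisfy a recurrence with zero initial values. The same lemma gave the comparison between multiplier degrees and the rank tests for rational dependence and for several parameters. In the rational cases it gave a weaker test, which some dual solution passes exactly when a worst-case parameter exists.

## APPENDIX

*PROOF OF LEMMA 1:* If $Ah=j\omega h$ with $\omega$ real and $h\ne0$, then $Ahh^*+hh^*A^T=0$, so we can take $X:=\mathrm{Re}(hh^*)$. Conversely, $AX=-XA^T$ shows that the range of $X$ in $\mathbf C^n$ is invariant under $A$. It therefore contains an eigenvector $Xy\neq0$, say with eigenvalue $\mu$. Then

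$$
0=y^*(AX+XA^T)y=2\,\mathrm{Re}(\mu)\,y^*Xy,
$$

and $y^*Xy>0$ gives $\mathrm{Re}(\mu)=0$. ∎

*PROOF OF COROLLARY 1:* The first claim follows by taking principal submatrices, since $\mathcal H\ne0$ is equivalent to $H_0\ne0$.

For the second, let $O_e$ have block rows $H_0,\dots,H_0\Omega^{e-1}$. By (3), $O_d$ and $O_{d+1}$ have the same row space, which is therefore invariant under right multiplication by $\Omega$. So for every $e\ge d$, the matrix $O_e$ has this row space, and $O_e=T_eO_d$ for some $T_e$. This gives (3) at order $e$. It also gives (1), because

$$
O_e(\delta^2I-\Omega^2)O_e^T=T_eO_d(\delta^2I-\Omega^2)O_d^TT_e^T\succeq0 .
$$

Finally, Lemma 2 with $Y=H_0$ and $K=M_0H_0+M_1H_0\Omega$ gives (2) for all $k$. ∎

*PROOF OF THEOREM 2:* We begin with ii). Step 1 of the proof of Theorem 1 applies unchanged and provides (5), (6), and $H_0\Pi\ne0$ for each eigenvalue $\theta$ with eigenprojector $\Pi$. Let $Y$ be the first $n$ rows of $H_0$ and $Z$ the last $l$ rows, and put $K:=UH_0=M_{11}Y-M_{12}Z$.

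We claim that $\mathrm{He}\{K\Pi Y^T\}=0$. The matrix $\mathcal X$ is the Gram matrix of the rows of $Y,\dots,Y\Omega^d$, so a) is the row hypothesis of Lemma 2. The first equalities in (7) are $R_0=\dots=R_{2d-1}=0$, and the claim follows in case a). In case b), $\Gamma$ commutes with $\Pi$, so $K\Pi Y^T=Y\Gamma\Pi Y^T$ is skew-symmetric.

The last equality in (7) says $Z+(M_{21}Y-M_{22}Z)\Omega=0$. Hence

$$
(I-\theta M_{22})Z\Pi=-\theta M_{21}Y\Pi. \tag{14}
$$

If $\theta$ is ill-posed, we are done. Otherwise (14) gives $K\Pi=M(\theta)Y\Pi$. It also gives $Y\Pi\ne0$, since $H_0\Pi\ne0$. Now apply Lemma 1 with $X=Y\Pi Y^T$.

Next, $\overline{\mathcal X}$ is a principal submatrix of both $\mathcal X$ and $\overline{\mathcal H}$, which are principal submatrices of $\mathcal H$. So (8) forces all four ranks to agree. It also makes $\mathcal V\overline H$ of full column rank, and the formula for $\Omega$ follows from $\mathcal V\underline H=\mathcal V\overline H\Omega$.

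For iii), and hence i), let $\theta$ be a worst-case parameter. If it is not ill-posed, take $X$ from Lemma 1 and

$$
T:=\begin{bmatrix}I_n\\-(I-\theta M_{22})^{-1}\theta M_{21}\end{bmatrix}.
$$

If it is ill-posed, take $X:=1$ and $T:=[\,0\ \ z^T\,]^T$, where $z\ne0$ and $(I-\theta M_{22})z=0$. Put $\mathcal H_k:=\theta^kTXT^T$. Then (1) holds and $\mathcal W[\,T^T\ \ \theta T^T\,]^T=0$. The matrix $UTXT^TV^T$ equals $M(\theta)X$ in the first case and $0$ in the second, so (7) holds. Both $\mathcal H$ and $\overline{\mathcal H}$ have the rank of $X$. Both $\mathcal X$ and $\overline{\mathcal X}$ have this same rank in the first case and vanish in the second. ∎

*PROOF OF THEOREM 4:* Take $\Omega$, $\theta$, and $\Pi$ from Step 1 of the proof of Theorem 3, and define $Y$, $Z$, and $K$ as in the preceding proof. The first equalities in (12) give $R_0=R_1=0$. In case a), the rows of each $Y\Omega_i$, and hence those of $Y\Omega$, lie in the row space of $Y$. Lemma 2 with $d=1$ then gives $\mathrm{He}\{K\Pi Y^T\}=0$. In case b), the same equality holds because $\Gamma\Pi$ is skew-symmetric.

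The last equality in (12) says $Z+\sum_iE_i(M_{21}Y-M_{22}Z)\Omega_i=0$. Multiplying by $\Pi$ gives (14) with $\Delta(\theta)$ in place of the scalar $\theta$. As before, either $\theta$ is ill-posed or Lemma 1 applies with $X=Y\Pi Y^T$.

Since $\mathcal X_{00}$ is a principal submatrix of both $\mathcal X$ and $\mathcal H_{00}$, condition (13) implies (11) and a). It also makes $VH_0$ of full column rank, so $VH_i=VH_0\Omega_i$ gives the formula for $\Omega_i$.

For iii) and i), define $T$ and $X$ as before, with $\theta M_{21}$ and $\theta M_{22}$ replaced by $\Delta(\theta)M_{21}$ and $\Delta(\theta)M_{22}$. Put $\mathcal H_{ab}:=\theta_a\theta_bTXT^T$ with $\theta_0:=1$. Then $\mathcal W[\,T^T\ \ \theta_1T^T\ \cdots\ \theta_LT^T\,]^T=0$, and the remaining constraints and ranks are checked exactly as in the preceding proof. ∎
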